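\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{The Optimal Rate of Distributed Banach-Picard Iteration on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents seeks an attracting fixed point of the average of their private maps. The linear convergence of the centralized Banach-Picard iteration is known to survive in this setting, but how much of its rate can be kept has not been known. We determine the optimal rate exactly, on every connected graph. Suppose that the Jacobian of the average has spectral radius at most $q<1$ and that the individual Jacobians have norm at most $L$, which may be arbitrarily large. Then the best error reduction per communication round is $q^{1/K^\star}$, where $K^\star$ is given by a one-dimensional minimization involving the smallest gain of an averaging filter on the graph. A pipelined iteration with finite memory approaches this rate from every point of the centralized basin of attraction. No algorithm has a better dimension-free rate, even with randomization and messages of unlimited size. The converse rests on a duality that turns the nonexistence of a filter with small gain into a hard fixed point problem.
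\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation procedures, including expectation maximization and Sanger's rule for principal components, apply a map repeatedly until the result settles:
\begin{align}
x^{k+1}=H(x^k). \label{Picard}
\end{align}
When the data are spread over a network, $H$ is often an average of maps held by different agents, none of whom can run \eqref{Picard} alone.

Andrade, Figueiredo, and Xavier \cite{AFX,AFX2} showed that, whenever \eqref{Picard} has an attractor, a distributed iteration converges to it locally and linearly. The individual maps need not be contractive, monotone, or gradients. That result is qualitative: it requires a sufficiently small step size and gives no value for the rate. This paper finds the best rate that a distributed method can guarantee.

\subsection{Problem Statement}
There are $N\geq 2$ agents on the nodes of a known connected undirected graph, with distances $\delta_{nl}$ and diameter $D$. Agent $n$ can evaluate a continuous map $H_n:\R^d\to\R^d$, and $H=\frac1N\sum_n H_n$. We assume that $H$ has a fixed point $x^\star$ near which every $H_n$ is $C^1$, and that
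\begin{align}
\rho\big(\mathbf{J}_H(x^\star)\big)\leq q,\qquad \max_n\|\mathbf{J}_{H_n}(x^\star)\|\leq L, \label{Hyp}
\end{align}
where $0<q<1$ and $L>0$. The first condition says that $x^\star$ is an attractor. The second only names a constant. The \emph{basin} of $x^\star$ is the set of points from which \eqref{Picard} converges to $x^\star$.

The agents start from a common point $x^0$ and work in slots $t=0,1,\ldots$. Within a slot, each agent makes finitely many evaluations of its map and any calculations it wishes. Consecutive slots are separated by a \emph{round}, in which neighbours exchange arbitrary messages. Let $\hat x_n(t)$ be the estimate of agent $n$ at the end of slot $t$. An algorithm \emph{has rate} $r$ if $\max_n\|\hat x_n(t)-x^\star\|=O(r^t)$.

\subsection{Contributions}
We prove that, for every graph and all $L$ and $q$, the optimal rate is
\begin{align}
r^\star=q^{1/K^\star},\quad K^\star=\inf_{s>0}\frac{\log(1/q)+\log^+\!\big(L\gamma(s)\big)}{s}. \label{Rate}
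\end{align}
Here $\gamma(s)$, defined in \eqref{Gamma}, is the value of a convex program that depends only on the graph and on $s$. Thus, the progress of one centralized step costs exactly $K^\star$ rounds. The claim has three parts.
\begin{itemize}
\item A linear algorithm with finite memory attains any rate above $r^\star$, from any point of the basin (Theorem \ref{Achieve}).
\item No linear algorithm guarantees a rate below $r^\star$, even for affine maps in a fixed dimension (Theorem \ref{Linear}).
\item The dimension-free minimax error, over all randomized algorithms, is $(r^\star)^{t+o(t)}$ (Theorem \ref{Minimax}).
\end{itemize}
The rate can also be attained without knowing $L$ or $q$. On the complete graph, \eqref{Rate} gives a sharp threshold: local computation can improve on one round per step if and only if $L<2q$.

The main technical contribution is the converse. We use the dual of the program defining $\gamma$ to build maps on which any progress requires information to travel far through the given graph.

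\subsection{Remarks}
First, \eqref{Hyp} involves only the spectral radius of the average Jacobian. The map $H$ may be expansive in the Euclidean norm, and a norm in which it contracts may be arbitrarily ill-conditioned. This affects the memory our algorithm needs, but not $r^\star$.

Second, only rounds are charged. Our algorithm makes several evaluations per slot and sends several vectors per round, and we do not claim that these numbers are optimal.

Third, some restriction is unavoidable in a converse, because in a fixed dimension the agents could exchange approximate Jacobians and run Newton's method. Theorem \ref{Linear} restricts the algorithm, whereas Theorem \ref{Minimax} lets the dimension grow.

\subsection{Related Work}
Distributed fixed point methods have been analyzed under global assumptions such as paracontractivity \cite{Fullmer} and quasi-nonexpansiveness \cite{LiMengXie}, and with local steps and a server \cite{Malinovsky}. When every local gradient step is contractive, several gossip rounds per evaluation retain the centralized rate per evaluation \cite{VanScoy}. These are upper bounds.

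In convex optimization, the lower bounds of \cite{Arjevani,Scaman} split a chain of coordinates between two groups of agents. Our relays extend that construction. A logarithm of the ratio of local to global smoothness appears in the upper bound of \cite{Ye}, and it was recently shown to be necessary on suitably constructed graphs \cite{Kovalev,Yarmoshik}. Those results concern orders of magnitude on particular graphs. Exact worst-case rates for two specific gradient tracking methods are found in \cite{Tian}, and optimality on every topology is studied for combinatorial problems in \cite{Haeupler}. We know of no earlier determination of the optimal rate under \eqref{Hyp}.

Several of our tools are borrowed. Averaging filters are dynamic average consensus algorithms \cite{Kia}. Updating all iterates at once is the idea behind parallel-in-time integration \cite{Parareal}, and exponentially weighted gain estimates appear in \cite{Nedic}. Lemma \ref{Certificate} uses the classical duality and factorization method for $H^\infty$ extremal problems \cite{Garnett}. The use of products of contractions as dual objects is familiar from quantum query complexity \cite{ABP}. The random rotation in the proof of Theorem \ref{Minimax} follows \cite{Woodworth,Carmon}.

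\subsection{Organization of the Paper}
Section \ref{SecAlg} presents the algorithm. Section \ref{SecConv} states and proves the main theorems. Section \ref{SecInt} explains \eqref{Rate}, evaluates it in examples, and treats non-Euclidean norms. Section \ref{SecEnd} concludes. The appendix states three classical results used in the proofs.

\subsection*{Notation}
The Euclidean norm and the induced operator norm are written $\|\cdot\|$. The spectral radius, nuclear norm, and conjugate transpose of $A$ are $\rho(A)$, $\|A\|_1$, and $A^*$. We write $\one$ for the vector of $N$ ones, $\Pi=\one\one^T/N$, and $E_{nl}$ for the matrix units. An $N\times N$ matrix $A$ acts on $z=(z_1,\ldots,z_N)\in\R^{dN}$ as $A\otimes I_d$, and $\mathcal H(z)=(H_1(z_1),\ldots,H_N(z_N))$. We set $a^+=\max\{a,0\}$ and $\log^+a=(\log a)^+$. The symbol $\int$ denotes the mean over the unit circle $|\omega|=1$.

\section{The Distributed Algorithm}\label{SecAlg}
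An \emph{averaging filter} is a power series $G(\zeta)=\sum_{a\geq0}G_a\zeta^a$, with real $N\times N$ coefficients and radius of convergence greater than one, such that
\begin{description}
\item[a)] $(G_a)_{nl}=0$ whenever $a<\delta_{nl}$;
\item[b)] $G(1)=\Pi$.
\end{description}
It acts on bounded signals by $(Gu)(t)=\sum_a G_au(t-a)$. By a), agent $n$ can compute its block of $(Gu)(t)$ in slot $t$. By b), a constant input is mapped to its average. A polynomial filter needs finite memory: agent $n$ stores $u_l(t-a)$ for $\delta_{nl}\leq a\leq\deg G$, and these values are forwarded along shortest paths.

Algorithm 1 assigns one copy of $G$ to each of $m$ consecutive Banach-Picard steps and runs all copies together for $T$ slots. The estimate and the filter memory of the last stage then initialize \emph{every} stage of the next epoch. The estimate $\hat x_n$ is the current block $y_n$. The first epoch may use different parameters $(m_0,T_0)$.

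\begin{algorithm}
\caption{Pipelined Banach-Picard Iteration}
\begin{algorithmic}[1]
\small
\STATE Initialization: $y=\one\otimes x^0$, and $h(t)=0$ for $t<0$.
\STATE Epoch: set $u^j(t)=h(t)$ for $t<0$ and $1\leq j\leq m$. For $t=0,\ldots,T-1$, set $z^0(t)=y$ and, for $j=1,\ldots,m$,
\begin{equation*}
u^j(t)=\mathcal H\big(z^{j-1}(t)\big),\qquad z^j(t)=(Gu^j)(t).
\end{equation*}
\STATE Update: repeat step 2 with $(y,h)$ replaced by
\begin{equation*}
y'=z^m(T-1),\qquad h'(t)=u^m(T+t)\quad(t<0).
\end{equation*}
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{SecConv}
\subsection{The gain of a graph}
For $s>0$, let $\|G\|_s=\max_{|\zeta|=e^s}\|G(\zeta)\|$ if the radius of convergence of $G$ exceeds $e^s$, and let $\|G\|_s=\infty$ otherwise. Define
\begin{align}
\gamma(s)=\inf\{\|G\|_s:\ G\text{ is an averaging filter}\}. \label{Gamma}
\end{align}
Polynomial filters give the same infimum: truncate $G$ at a high degree and add the sum of the discarded coefficients to $G_D$. Their coefficients may also be taken rational.

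The filter $\zeta^D\Pi$ shows that $\gamma(s)\leq e^{sD}$. In the other direction, let $S$ and $S'$ be sets of agents at distance $\Delta$. The function $\zeta^{-\Delta}\sum_{n\in S,l\in S'}G_{nl}(\zeta)$ is analytic, so the maximum principle gives
\begin{align}
\gamma(s)\geq e^{s\Delta}\sqrt{|S||S'|}/N. \label{TwoSets}
\end{align}
In particular, $\gamma(s)\geq e^{sD}/N$. Hence $0<K^\star\leq D$ and $0<r^\star<1$.

\subsection{Convergence Theorems}
\begin{theorem}\label{Achieve}
Assume \eqref{Hyp} and let $r^\star<r<1$. There exist a polynomial filter $G$, depending only on the graph, $L$, $q$, and $r$, and integers $m$ and $T$ with the following property. For every $x^0$ in the basin of $x^\star$, Algorithm 1 has rate $r$, provided that $m_0$ and then $T_0$ are large enough.
\end{theorem}

\begin{corollary}\label{NoTuning}
For each graph there is a single algorithm, with growing memory and messages, such that
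$\limsup_t\max_n\|\hat x_n(t)-x^\star\|^{1/t}\leq r^\star$
for all $L$ and $q$, all maps satisfying \eqref{Hyp}, and all $x^0$ in the basin.
\end{corollary}

In the next two theorems, $x^0=0$. An algorithm is \emph{linear} if every evaluation point and every estimate of an agent is a linear combination of the map values that can have reached that agent. The scalar coefficients may vary with the agent and with time, but not with the maps. Algorithm 1 and the methods of \cite{AFX} are linear.

\begin{theorem}\label{Linear}
Let $0<r<r^\star$. There is a family of affine problems satisfying \eqref{Hyp}, in one dimension $d$ and indexed by the unit circle, such that no linear algorithm has rate $r$ on all of them.
\end{theorem}

Let $\mathcal C$ be the class of problems, in all dimensions, that satisfy \eqref{Hyp} and in which each $H_n$ is $L$-Lipschitz, $\|H_n(0)\|\leq1$, and the iterates \eqref{Picard} obey $\|x^k-x^\star\|\leq q^k$ for all $k\geq 0$. Define
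\begin{align*}
\mathcal E(t)=\inf\ \sup_{\mathcal C}\ \mathbb E\max_n\|\hat x_n(t)-x^\star\|.
\end{align*}
The infimum is over all measurable randomized algorithms whose number of evaluations up to slot $t$ has a bound, however large, that does not depend on the problem or its dimension. Shared randomness is allowed.

\begin{theorem}\label{Minimax}
On every connected graph, $\lim_{t\to\infty}\mathcal E(t)^{1/t}=r^\star$.
\end{theorem}

\subsection{Proof of Theorem \ref{Achieve} and Corollary \ref{NoTuning}}
Fix $s>0$ and, for a signal $u$, put
\begin{align*}
|u|_t^2=\sum_{a\geq0}e^{-2sa}\|u(t-a)\|^2,\qquad |u|=|u|_{-1}.
\end{align*}
Vectors are identified with constant signals. Parseval's identity, applied to the sequence $e^{st'}u(t')$ truncated to $t'\leq t$, gives
\begin{align}
|Gu|_t\leq g\,|u|_t,\qquad g=\|G\|_s. \label{Gain}
\end{align}

\begin{lemma}\label{Pipeline}
Let each $H_n$ be $L$-Lipschitz and let $\Lambda=\max\{1,gL\}$. Put $\bar z^0=y$, $\bar u^j=\mathcal H(\bar z^{j-1})$, and $\bar z^j=\Pi\bar u^j$. Then one epoch satisfies $\|y'-\bar z^m\|\leq g|h'-\bar u^m|$ and
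\begin{align*}
|h'-\bar u^m|\leq\Lambda^me^{-sT}\sum_{j=1}^m|h-\bar u^j|.
\end{align*}
\end{lemma}
\begin{proof}
Let $a_j=|u^j-\bar u^j|_{T-1}$ and $a_0=0$, so that $a_m=|h'-\bar u^m|$. By b), $z^j-\bar z^j=G(u^j-\bar u^j)$, so \eqref{Gain} gives $|z^j-\bar z^j|_{T-1}\leq ga_j$. This proves the first claim.

At negative times, $u^j-\bar u^j=h-\bar u^j$. At the other times, its norm is at most $L\|z^{j-1}(t)-\bar z^{j-1}\|$. Therefore,
\begin{align*}
a_j\leq e^{-sT}|h-\bar u^j|+gL\,a_{j-1},
\end{align*}
and the second claim follows by induction.
\end{proof}

Choose $K>K^\star$ with $q<r^K$. By \eqref{Rate}, there are $s>0$ and a polynomial filter with rational coefficients such that
\begin{align}
\max\{1,gL\}\,e^{-sK}<q. \label{Choice}
\end{align}
Take $L_1>L$ for which \eqref{Choice} still holds, take $q_1\in(q,r^K)$, and let $T=\lceil Km\rceil$. Let $\mathcal B$ be a closed ball around $x^\star$ on which every $H_n$ is $L_1$-Lipschitz. With $z^\star=\one\otimes x^\star$ and $u^\star=\mathcal H(z^\star)$, measure the error by
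\begin{align*}
E=\|y-z^\star\|+|h-u^\star|.
\end{align*}

From $j=1$ on, the blocks of $\bar z^j$ are equal and follow \eqref{Picard}. By Ostrowski's theorem (see the appendix), there is $M$ such that, for small $E$ and all $j\geq1$,
\begin{align}
\|\bar z^j-z^\star\|+|\bar u^j-u^\star|\leq Mq_1^jE. \label{Orbit}
\end{align}
Compose each $H_n$ with the projection onto $\mathcal B$, which makes it globally $L_1$-Lipschitz. For fixed $m$ and small $E$, \eqref{Orbit} and Lemma \ref{Pipeline}, applied to every depth up to $m$ and every length up to $T$, show that all evaluation points lie in $\mathcal B$. The projection therefore does not alter the epoch.

The same two estimates bound the error after the epoch:
\begin{align*}
E'\leq M'(q_1^m+m\Lambda^me^{-sT})E\leq M'(1+m)q_1^mE,
\end{align*}
where $\Lambda=\max\{1,gL_1\}$ and $M'$ does not depend on $m$. Fix $m$ so large that $M'(1+m)q_1^m\leq r^{Km+1}\leq r^T$. Once $E$ is small enough, it then shrinks by the factor $r^T$ every $T$ rounds.

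It remains to make $E$ small in the first epoch. Suppose that $z^{j-1}(t)\to\bar z^{j-1}$ as $t\to\infty$. By continuity, $u^j(t)\to\bar u^j$. Hence $|u^j-\bar u^j|_t\to0$, and $z^j(t)\to\bar z^j$ by \eqref{Gain}. By induction on $j$, as $T_0\to\infty$ the error after the first epoch tends to $\|\bar z^{m_0}-z^\star\|+|\bar u^{m_0}-u^\star|$. Since $\bar z^j=\one\otimes x^j\to z^\star$, this limit is arbitrarily small for large $m_0$. This proves Theorem \ref{Achieve}.

For the corollary, enumerate all choices of $(G,m,T,m_0,T_0)$ with $G$ a polynomial filter with rational coefficients, and start the $k$th in slot $k$. Also run \eqref{Picard} exactly, spending $D$ rounds per step. In slot $t\geq1$, agent $n$ takes as candidates $x^{\lfloor t/D\rfloor}$ and those of its estimates that lie within $1/t$ of that point. It learns their residuals $\|H(x)-x\|$ after $2D$ further rounds and outputs a candidate of least residual.

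Given $r\in(r^\star,1)$, one of the runs has rate $r$, and its estimate is eventually always a candidate. The selected residual is thus $O(r^t)$. All candidates tend to $x^\star$, and near $x^\star$ the error is at most a constant times the residual, because $I-\mathbf J_H(x^\star)$ is invertible. \qed

\subsection{From filters to hard problems}
A \emph{word} is a finite sequence $w=(w_1,\ldots,w_\ell)$ of agents. Its cost is the travel time $\cost(w)=\sum_{j<\ell}\delta_{w_jw_{j+1}}$.

A \emph{relay} of length $\ell\geq1$, integer delay $\tau\geq0$, and value $v>0$ consists of finite-dimensional Euclidean spaces $X_0,\ldots,X_\ell$, with $X_0=X_\ell=\R$, and linear maps $A_n^j:X_{j-1}\to X_j$ of norm at most one. For words of length $\ell$, the scalars $A_w=A^\ell_{w_\ell}\cdots A^1_{w_1}$ must satisfy
\begin{align*}
A_w=0\ \text{ if }\cost(w)<\tau,\qquad N^{-\ell}\sum_wA_w=v.
\end{align*}
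Thus, the averaged maps transmit a signal of size $v$, but no sequence of agents transmits anything in fewer than $\tau$ rounds. Every relay has $v\leq1$ and $\tau\leq D\ell$. When relays are connected in series, lengths and delays add and values multiply.

We obtain relays in three lemmas. The first extracts a dual certificate from \eqref{Gamma}. The second converts it into relays, and the third selects one that matches \eqref{Rate}.

\begin{lemma}\label{Certificate}
Let $s>0$, $0<p<e^{-s}$, and $\varepsilon>0$. There is an $N\times N$ matrix function $C(\omega)$ such that
\begin{description}
\item[i)] each $\omega^{\delta_{nl}}C_{nl}(\omega)$ is analytic on a neighbourhood of the closed unit disc;
\item[ii)] on the unit circle, $C=PQ$, where $P$ and $Q$ are continuous $N\times N$ matrix functions, and the rows of $P$ and the columns of $Q$ have norm at most one;
\item[iii)] $C(p)$ is real and symmetric, with largest eigenvalue at least $N\gamma(s)/(1+\varepsilon)$.
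\end{description}
\end{lemma}
\begin{proof}
\emph{Separation.} Put $p_0=e^{-s}$. Consider the Laurent polynomials $F(\omega)$ with real $N\times N$ coefficients, normed by $\max_{|\omega|=1}\|F(\omega)\|$. Let $\mathcal S$ consist of those combinations of the $\omega^aE_{nl}$, $a\geq\delta_{nl}$, that vanish at $p_0$. Under the substitution $\omega=p_0\zeta$, the polynomial filters become $F_0+\mathcal S$, where $F_0=(\omega/p_0)^D\Pi$. So $\gamma(s)$ is the distance from $F_0$ to $\mathcal S$.

By the Hahn-Banach theorem, some functional $\phi$ of norm at most one vanishes on $\mathcal S$ and has $\phi(F_0)=\gamma(s)$. Transposition preserves the norm, $\mathcal S$, and $F_0$, so after averaging we may assume that $\phi(F^T)=\phi(F)$. The complex-linear extension of $\phi$ also has norm at most one, since $\operatorname{Re}\phi(F)$ is the value of $\phi$ at $\frac12\big(F(\omega)+\overline{F(\bar\omega)}\big)$.

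For $a\in\mathbb Z$, let $\Phi_a$ be the real symmetric matrix with entries $\phi(\omega^aE_{nl})\in[-1,1]$, and let $Y=p_0^{-D}\Phi_D$. If $a\geq\delta_{nl}$, then $(\omega^a-p_0^{a-D}\omega^D)E_{nl}\in\mathcal S$. Consequently,
\begin{align}
(\Phi_a)_{nl}=p_0^aY_{nl}\quad(a\geq\delta_{nl}),\qquad \one^TY\one=N\gamma(s). \label{Moments}
\end{align}

\emph{Smoothing.} Let $\kappa=p/p_0<1$ and define, on the unit circle,
\begin{align*}
Z(\omega)=\sum_{a\in\mathbb Z}\kappa^{|a|}\Phi_a\omega^{-a}.
\end{align*}
For a Laurent polynomial $F$, the integral $\int\operatorname{tr}(F^TZ)$ is the value of $\phi$ at the convolution of $F$ with a Poisson kernel. Its modulus is therefore at most $\max\|F\|$. By density, the same holds for every continuous $F$. Taking $F^T=Z^*(ZZ^*+\eta I)^{-1/2}$ and letting $\eta\downarrow0$ gives $\int\|Z\|_1\leq1$.

Now let $B(\omega)=(1-p/\omega)Z(\omega)$. Summing the geometric tail given by \eqref{Moments}, we find
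\begin{align*}
B_{nl}(\omega)=Y_{nl}\Big(\frac p\omega\Big)^{\delta_{nl}}
+\Big(1-\frac p\omega\Big)\sum_{a<\delta_{nl}}\kappa^{|a|}(\Phi_a)_{nl}\,\omega^{-a}.
\end{align*}
Hence $\omega^{\delta_{nl}}B_{nl}(\omega)$ extends analytically to $|\omega|<1/\kappa$, and $B(p)=Y$.

\emph{Normalization.} On the circle, take a singular value decomposition $B=U\Sigma V^*$ and put
\begin{align*}
\tilde P=U\Sigma^{1/2}U^*,\qquad \tilde Q=U\Sigma^{1/2}V^*.
\end{align*}
Both are continuous, because $\tilde P=(BB^*)^{1/4}$ and $\tilde Q$ is the uniform limit of $B(B^*B+\eta I)^{-1/4}$. Moreover, $B=\tilde P\tilde Q$. Since $B^T=B$, the matrices $\tilde P\tilde P^*=(BB^*)^{1/2}$ and $\tilde Q^*\tilde Q=(B^*B)^{1/2}$ are complex conjugates. So row $n$ of $\tilde P$ and column $n$ of $\tilde Q$ have the same squared norm $\nu_n(\omega)$, and
\begin{align*}
\sum_n\nu_n=\|B\|_1=|1-p/\omega|\,\|Z\|_1.
\end{align*}

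By uniform approximation and the Fej\'er-Riesz theorem (see the appendix), there are polynomials $f_n$, without zeros in the closed unit disc, such that
\begin{align*}
\nu_n\leq|f_n|^2\leq\nu_n+\varepsilon(1-p)/N
\end{align*}
on the circle. Multiplying by unimodular constants, we may assume that $f_n(p)>0$. The function $C_{nl}=B_{nl}/(f_nf_l)$ satisfies i) and ii), and $C(p)$ is real and symmetric. By Cauchy's formula,
\begin{align*}
\sum_nf_n(p)^2=\int\frac{\sum_nf_n(\omega)^2}{1-p/\omega}\leq\int\|Z\|_1+\varepsilon\leq1+\varepsilon.
\end{align*}
The quadratic form of $C(p)$ at the vector $(f_n(p))_n$ equals $\one^TY\one=N\gamma(s)$, which proves iii).
\end{proof}

\begin{lemma}\label{Duality}
For every $s>0$,
\begin{align*}
\log\gamma(s)\leq\sup_{\mathrm{relays}}\frac{s\tau+\log v}{\ell}.
\end{align*}
\end{lemma}
\begin{proof}
Call the supremum $\beta$. Take $C$ from Lemma \ref{Certificate}, and let $\xi$ be a real unit eigenvector for the largest eigenvalue $\lambda$ of $C(p)$. For a word of length $\ell\geq2$, set
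\begin{align*}
C_w(\omega)=\xi_{w_\ell}C_{w_\ell w_{\ell-1}}(\omega)\cdots C_{w_2w_1}(\omega)\,\xi_{w_1}.
\end{align*}
By i), $\omega^{\cost(w)}C_w$ is analytic on the closed disc. Therefore,
\begin{align}
\int\omega^aC_w=0\quad\text{if }\cost(w)<a, \label{Vanish}
\end{align}
and, for $0<|\omega|\leq1$, there is an expansion
\begin{align}
\xi^TC(\omega)^{\ell-1}\xi=\sum_wC_w(\omega)=\sum_{a\leq D\ell}\alpha_a\omega^{-a}. \label{Laurent}
\end{align}

Each nonzero $\alpha_a$ yields a relay, as follows. Regard the square-integrable $\mathbb C^N$-valued functions $f$ on the circle as a real Hilbert space. Write $P_n$ for row $n$ of $P$ and $Q_n$ for column $n$ of $Q$, and let $\vartheta=\bar\alpha_a/|\alpha_a|$. Define
\begin{gather*}
A_n^1(1)=\xi_nQ_n,\qquad A_n^jf=Q_nP_nf\quad(1<j<\ell),\\
A_n^\ell f=\operatorname{Re}\Big(\vartheta\,\xi_n\int\omega^aP_nf\Big).
\end{gather*}
By ii), these maps have norm at most one, and $A_w=\operatorname{Re}(\vartheta\int\omega^aC_w)$. For $0<j<\ell$, let $X_j$ be the real span of the finitely many images of $1$ after $j$ stages. By \eqref{Vanish}, we obtain a relay of delay $a^+$ and value $N^{-\ell}|\alpha_a|$.

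It follows that $|\alpha_a|\leq N^\ell e^{\beta\ell-sa^+}$ for all $a$. Evaluating \eqref{Laurent} at $p$ gives
\begin{align*}
\lambda^{\ell-1}\leq N^\ell e^{\beta\ell}\Big(D\ell+\frac1{1-p}\Big)\Big(\frac{e^{-s}}p\Big)^{D\ell}.
\end{align*}
Taking $\ell$th roots, letting $\ell\to\infty$, and using iii), we obtain $\gamma(s)\leq(1+\varepsilon)e^\beta(e^{-s}/p)^D$. Finally, let $\varepsilon\downarrow0$ and $p\uparrow e^{-s}$.
\end{proof}

\begin{lemma}\label{Select}
If $0<r<r^\star$, some relay satisfies $r^\tau<L^\ell v\leq q^\ell$.
\end{lemma}
\begin{proof}
Let $\sigma=\log(1/r)$ and $\mu=\log(1/q)$, so that $K^\star>\mu/\sigma$. Associate with each relay the point
\begin{align*}
\Big(\frac{\sigma\tau}{\ell}-\mu,\ \frac{\sigma\tau+\log v}{\ell}+\log L\Big)\in\R^2.
\end{align*}
If both coordinates are positive, then $r^\tau<\min\{q^\ell,L^\ell v\}$, and scaling down one stage, if necessary, finishes the proof.

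Suppose that no such relay exists. Series connections produce all rational convex combinations of these points, so their closure is convex, and it misses the open positive quadrant. By separation, there is $\vartheta\in[0,1]$ such that every relay satisfies
\begin{align*}
\frac{\sigma\tau+\vartheta\log v}{\ell}+\vartheta\log L\leq(1-\vartheta)\mu.
\end{align*}
If $\vartheta>0$, Lemma \ref{Duality} with $s=\sigma/\vartheta$ gives $\log^+(L\gamma(s))\leq(1-\vartheta)\mu/\vartheta$, so $K^\star\leq\mu/\sigma$. If $\vartheta=0$, Lemma \ref{Duality} and $v\leq1$ give $\log\gamma(s)\leq s\mu/\sigma$ for all $s$, and letting $s\to\infty$ again gives $K^\star\leq\mu/\sigma$. Both cases are contradictions.
\end{proof}

The two remaining proofs share one definition. A word is \emph{$(n,t)$-feasible} if it is empty, or if its cost plus the distance from its last letter to $n$ is at most $t$. Appending the letter $n$ preserves $(n,t)$-feasibility. If $\delta_{nl}\leq1$, every $(l,t-1)$-feasible word is $(n,t)$-feasible.

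\subsection{Proof of Theorem \ref{Linear}}
Take the relay of Lemma \ref{Select} and put $b=L^\ell v$. Close it into a loop by identifying $X_\ell$ with $X_0$. Let $X$ be the complexification of $X_0\oplus\cdots\oplus X_{\ell-1}$, viewed as a real Euclidean space, and let $e_0$ be the element $1$ of $X_0$. For $|\omega|=1$, let $A_n$ act on $X_{j-1}$ as $A_n^j$, with the last stage multiplied by $\omega$. Set
\begin{align*}
H_n(x)=e_0+LA_nx.
\end{align*}
Each Jacobian has norm at most $L$. The average Jacobian is block cyclic, and its product around the loop is $b\omega$. Its spectral radius is thus $b^{1/\ell}\leq q$, and the $X_0$-component of $x^\star$ is $1/(1-b\omega)$.

By induction over the evaluations, the estimate $\hat x_1(t)$ of a linear algorithm is a finite combination of vectors $A_{w_k}\cdots A_{w_1}e_0$, with $w$ $(1,t)$-feasible and with coefficients independent of $\omega$. Such a vector has a nonzero $X_0$-component only if $w$ completes a whole number of loops, each of cost at least $\tau$. Each loop contributes one factor $\omega$. Hence the $X_0$-component of $\hat x_1(t)$ is a polynomial $f_t(\omega)$ of degree at most $t/\tau$.

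If the algorithm had rate $r$ for every $\omega$, the polynomials
\begin{align*}
\chi_t(\omega)=r^{-t}\big(1-(1-b\omega)f_t(\omega)\big)
\end{align*}
would be pointwise bounded on the circle. By Leja's lemma (see the appendix), their maxima there would be at most $e^{o(t)}$. The maximum principle outside the disc would then give
\begin{align*}
r^{-t}=\chi_t(1/b)\leq b^{-t/\tau-1}e^{o(t)},
\end{align*}
which contradicts $r^\tau<b$. \qed

\subsection{Proof of Theorem \ref{Minimax}}
\emph{Upper bound.} Given $K>K^\star$, choose a filter satisfying \eqref{Choice}. Run one epoch with $T=t+1$ and $m=\lfloor T/K\rfloor$. On $\mathcal C$ we have $\|x^j\|\leq2$, so $\|\bar u^j\|\leq\sqrt N(1+2L)$. By Lemma \ref{Pipeline}, the error is $O(mq^m)$, uniformly over $\mathcal C$. Letting $K\downarrow K^\star$ gives $\limsup\mathcal E(t)^{1/t}\leq r^\star$.

\emph{An affine problem.} Fix $0<r<r^\star$ and a final slot $T$. Take the relay of Lemma \ref{Select}, put $b=L^\ell v$, and connect $k=\lfloor T/\tau\rfloor+1$ copies in series. Let $X=X_0\oplus\cdots\oplus X_{k\ell}$. Let $A_n$ act on $X$ by the stage maps and vanish on $X_{k\ell}$. Denote the element $1$ of $X_0$ by $e_0$, and that of $X_{k\ell}$ by $e_1$.

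The matrix $J=\frac LN\sum_nA_n$ satisfies $J^{k\ell}e_0=b^ke_1$ and $\|J^je_0\|\leq Mq^j$, where $M=\max\{1,L/q\}^\ell$. Put $\beta=(1-q)/(2M)$, which does not depend on $T$. Started at zero, the $j$th iterate of $x\mapsto\beta e_0+Jx$ has norm at most $1/2$ and lies within $q^j/2$ of the fixed point. The fixed point has $e_1$-coordinate $\beta b^k$.

Let $V_n(t)$ be the span of the vectors $A_{w_j}\cdots A_{w_1}e_0$ over all $(n,t)$-feasible words. Then $e_0\in V_n(t)$ and
\begin{align}
A_nV_n(t)\subseteq V_n(t),\quad V_l(t-1)\subseteq V_n(t)\ \text{ if }\delta_{nl}\leq1. \label{Flow}
\end{align}
Since $k\tau>T$, we also have $e_1\perp V_n(T)$.

\emph{Hiding the coordinates.} For each $n$, the spaces $V_n(t)$ increase with $t$, and each is spanned by vectors lying in single summands $X_j$. So there is an orthonormal basis of $X$, depending on $n$, whose vectors lie in single summands and such that every $V_n(t)$ is spanned by basis vectors.

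Let $\psi:\R\to\R$ be $C^1$ and $1$-Lipschitz, with $\psi=0$ on $[-\eta,\eta]$ and $|\psi(u)-u|\leq2\eta$. Let $\Psi_n$ apply $\psi$ to each coordinate in the basis of agent $n$. Let $\pi$ be the projection of $\R^d$ onto its closed unit ball. For a linear isometry $U:X\to\R^d$, define the $L$-Lipschitz maps
\begin{align}
H_n(x)=U\Big(\beta e_0+LA_n\Psi_n\big(U^T\pi(x)\big)\Big). \label{Hidden}
\end{align}

Inside the unit ball, the $X_j$-component of $U^TH(x)$ depends only on the $X_{j-1}$-component of $U^Tx$, and the $X_0$-component is constant. As $\eta\downarrow0$, the first $k\ell+1$ iterates of \eqref{Picard} tend to the images under $U$ of the affine iterates. For small $\eta$, the iterates therefore stay inside the ball, they are constant from step $k\ell+1$ on, and the Jacobian at their limit $x^\star$ is nilpotent. We may thus fix $\eta\leq\beta b^k/4$, independently of $d$ and $U$, so that \eqref{Hidden} belongs to $\mathcal C$ and
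\begin{align}
\langle Ue_1,x^\star\rangle\geq\tfrac34\beta b^k. \label{Signal}
\end{align}

\emph{Random rotation.} Fix an algorithm and draw $U$ uniformly. Let $P_{n,t}$ be the orthogonal projection onto $V_n(t)$. Consider a modified run, in which evaluations by agent $n$ in slot $t$ are answered by \eqref{Hidden} with $U^T$ replaced by $P_{n,t}U^T$. Since $\Psi_n$ and $A_n$ preserve $V_n(t)$, these answers depend on $U$ only through $UP_{n,t}$. By \eqref{Flow} and induction, every evaluation point or estimate $x$ of agent $n$ in slot $t$ of this run is a function of $UP_{n,t}$ and of the random seed of the algorithm.

Call such a point \emph{bad} if $\|(I-P_{n,t})U^T\pi(x)\|>\eta$. Condition on $UP_{n,t}$ and the seed. For a unit vector $f\perp V_n(t)$, the vector $Uf$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim X$. Hence $\mathbb E\langle Uf,\pi(x)\rangle^2\leq1/(d-\dim X)$. By Markov's inequality, the point is bad with probability at most
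\begin{align*}
\frac{\dim X}{\eta^2(d-\dim X)}.
\end{align*}
The number of points is bounded independently of $d$. For large $d$, with probability at least $1/2$, none is bad.

At a point that is not bad, $\Psi_n$ erases all coordinates outside $V_n(t)$, so the true and modified answers agree. When no point is bad, the two runs therefore coincide, and $|\langle Ue_1,\pi(\hat x_1(T))\rangle|\leq\eta$. By \eqref{Signal},
\begin{align*}
\|\hat x_1(T)-x^\star\|\geq\|\pi(\hat x_1(T))-x^\star\|\geq\beta b^k/2.
\end{align*}
Averaging over $U$ yields $\mathcal E(T)\geq\beta b^k/4\geq\beta r^{T+\tau}/4$. Since $\beta$ and $\tau$ do not depend on $T$, and $r<r^\star$ was arbitrary, the theorem follows. \qed

\section{Intuition for \eqref{Rate} and Examples}\label{SecInt}
A transient in the pipeline decays like $e^{-st}$ and is amplified by about $L\gamma(s)$ at each stage. Stage $m$ becomes useful when its transient falls below the centralized error $q^m$. Faster decay requires a larger gain, and \eqref{Rate} is the best compromise between the two. There is no feedback within an epoch, so the average Jacobian enters only through its $m$th power. This is why its spectral radius suffices.

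\subsection{Complete graphs and hypercubes}
On the complete graph, $\gamma(s)=\cosh s$. Indeed, averaging over permutations reduces a filter to $g_1\Pi+g_0(I-\Pi)$, with scalar functions satisfying $g_1(0)=g_0(0)$, $g_1(1)=1$, and $g_0(1)=0$. Apply the Schwarz-Pick lemma to $g_0/\|G\|_s$ and $g_1/\|G\|_s$. The hyperbolic distance from $0$ to $1/\|G\|_s$ is then at most twice that from $0$ to $e^{-s}$, which means that $\|G\|_s\geq\cosh s$. Equality holds for
\begin{align*}
g_1(\zeta)=\frac{(1+e^{-2s})(1+\zeta)}{2(1+e^{-2s}\zeta)},\qquad g_0(\zeta)=g_1(-\zeta).
\end{align*}
Substitution in \eqref{Rate} shows that $K^\star=1$ if $L\geq2q$, and $K^\star<1$ otherwise. Plain Banach-Picard iteration, with one exchange per step, is thus optimal exactly when $L\geq2q$.

On the $k$-dimensional hypercube, the Kronecker product of $k$ two-agent filters gives $\gamma(s)\leq\cosh^ks\leq e^{ks^2/2}$. For $L\geq1$, it follows that $K^\star\leq\sqrt{2k\log(L/q)}$, although the diameter is $k$. On the other hand, \eqref{TwoSets} shows that, on any graph,
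\begin{align}
K^\star\geq\Delta\quad\text{whenever}\quad\sqrt{|S||S'|}\geq Nq/L. \label{Separation}
\end{align}
In particular, $K^\star=D$ once $L\geq Nq$.

\subsection{A gossip implementation}
A general filter may require a link to carry up to $N$ vectors per stage and round. The following one requires a single vector. Let $W$ be a symmetric weight matrix for the graph with $W\one=\one$ and $\|W-\Pi\|\leq2\theta/(1+\theta^2)$, where $0<\theta<1$. Consider the second-order recursion
\begin{align*}
z(t)={}&(1+\theta^2)Wz(t-1)-\theta^2z(t-2)\\
&+\tfrac12(1-\theta^2)\big(u(t)-u(t-2)\big).
\end{align*}
Its transfer functions along $\one$ and along any eigenvector orthogonal to $\one$ are, respectively,
\begin{align*}
\frac{(1-\theta^2)(1+\zeta)}{2(1-\theta^2\zeta)}\quad\text{and}\quad
\frac{(1-\theta^2)(1-\zeta^2)}{2(1-2\theta\zeta\cos\varphi+\theta^2\zeta^2)},
\end{align*}
for some real $\varphi$. It is therefore an averaging filter.

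Take $0<\varepsilon<1$ and $|\zeta|=e^s=\theta^{\varepsilon-1}$. The first function is at most $2e^s$ in modulus. Using $1-\theta^{2\varepsilon}\geq\varepsilon(1-\theta^2)$, we have $|1-\zeta^2|/|1-\theta^2\zeta^2|\leq2e^{2s}/\varepsilon$ and
\begin{align*}
\Big|\frac{1-\theta^2\zeta^2}{1-2\theta\zeta\cos\varphi+\theta^2\zeta^2}\Big|
&=\Big|1+2\sum_{a\geq1}(\theta\zeta)^a\cos a\varphi\Big|\\
&\leq\frac4{\varepsilon(1-\theta^2)}.
\end{align*}
Hence $\|G\|_s\leq4e^{2s}/\varepsilon^2$ and, for $L\geq1$,
\begin{align*}
K^\star\leq2+\frac{\log(L/q)+2\log(2/\varepsilon)}{(1-\varepsilon)\log(1/\theta)}.
\end{align*}
The proof of Theorem \ref{Achieve} uses only \eqref{Choice}. Algorithm 1 with this filter thus has rate $q^{1/K}$ for every $K$ above this bound, which involves neither $N$ nor $d$.

\subsection{Arbitrary norms}
If the norm in \eqref{Hyp} is unrestricted, the answer is fully explicit, and the optimal filter simply averages the most recent values received. On trees, this is the averaging mechanism of \cite{RelaySum}.

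\begin{theorem}
Let the operator norm in \eqref{Hyp} be induced by an arbitrary norm on $\R^d$, regarded as part of the problem. Then Theorems \ref{Achieve} and \ref{Linear} hold with $\gamma(s)$ replaced by the largest eigenvalue $\bar\gamma(s)$ of the matrix $\Gamma=(e^{s\delta_{nl}}/N)_{nl}$.
\end{theorem}
\begin{proof}
Take $G_{nl}(\zeta)=\zeta^{\delta_{nl}}/N$ and $\|z\|^2=\sum_n\|z_n\|^2$. By the triangle inequality, $|(Gu)_n|_t\leq\sum_l\Gamma_{nl}|u_l|_t$. So \eqref{Gain} holds with $g=\bar\gamma(s)$, and the proof of Theorem \ref{Achieve} applies. The projection onto $\mathcal B$ can be omitted there: induction on $j$ in the proof of Lemma \ref{Pipeline} keeps all evaluation points in $\mathcal B$ when $E$ is small.

For the converse, allow relays of $\ell_1$ spaces. For $j<\ell$, let $X_j$ have the words of length $j$ as its basis, and let $A_n^j$ append the letter $n$. Let the last stage return $1$ if the completed word costs at least $\tau$, and $0$ otherwise. The value $v_\tau$ is the fraction of words of cost at least $\tau$, so
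\begin{align*}
\sum_{\tau=0}^{D\ell}e^{s\tau}v_\tau\geq\frac{\one^T\Gamma^{\ell-1}\one}N\geq\frac{\bar\gamma(s)^{\ell-1}}N.
\end{align*}
Letting $\ell\to\infty$ gives Lemma \ref{Duality} for $\bar\gamma$. The proofs of Lemma \ref{Select} and Theorem \ref{Linear} are unchanged, with the complex $\ell_1$ norm on $X$.
\end{proof}

\section{Conclusion and Future Work}\label{SecEnd}
We determined, for every connected graph, the best linear rate at which agents can compute an attractor of their average map. The graph enters only through the gain of its best averaging filters. A linear pipeline of those filters is optimal, and neither nonlinear processing nor randomization improves its dimension-free rate.

Two questions remain open. The first is the exact rate when the size of the messages is also limited. The second is how much the rate improves when the average is assumed to contract in the same norm in which $L$ is measured.

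\appendices
\section{Auxiliary Results}

\begin{theorem}[Ostrowski; see {\cite[Sec. 10.1]{Ortega}}]
Let $H$ be differentiable at a fixed point $x^\star$, and let $\rho(\mathbf J_H(x^\star))<q_1<1$. There are $M$ and a neighbourhood of $x^\star$ such that, for $x^0$ in that neighbourhood, the iterates \eqref{Picard} satisfy $\|x^k-x^\star\|\leq Mq_1^k\|x^0-x^\star\|$ for all $k$.
\end{theorem}

\begin{theorem}[Fej\'er-Riesz; see {\cite[Sec. 1.2]{Szego}}]
A trigonometric polynomial that is strictly positive on the unit circle equals $|f|^2$ there, for some polynomial $f$ without zeros in the closed unit disc.
\end{theorem}

\begin{theorem}[Leja's polynomial lemma \cite{Leja}]
Let a family of complex polynomials be bounded at each point of the unit circle. For every $\varepsilon>0$, there is $M$ such that every member $f$ satisfies $\max_{|\omega|=1}|f(\omega)|\leq M(1+\varepsilon)^{\deg f}$.
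\end{theorem}

\end{document}
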